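# WHEN LOW RANK CAN SHRINK A SUMMARY: CONTINUOUS STATE FOR RANK-RESTRICTED CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimizer with $p$ linear channels can replace an inactive block by its Gram matrix. On a domain containing an open set of full-rank Gram matrices, a continuous summary that answers every channel query needs all $p(p+1)/2$ coordinates. We determine how many can be saved when the block has at least $p$ hidden coordinates but rank at most $k<p$.

Put $q=p-2k$. For $q\le1$, exactly one coordinate can be saved. For $q=2$, the saving is exactly $\rho(k+1)+2$, where $\rho$ is the Radon–Hurwitz function. For every $q\ge1$, it is $q(q+1)/2+O(q\log p)$. It equals $q(q+1)/2$ whenever $k$ or $p-k$ is divisible by a power of two that is at least $q$.

The upper bounds are linear in the Gram matrix. The lower bounds allow any continuous encoder and any decoder. Below them, the worst-case error is no better than that of storing nothing.

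## 1 INTRODUCTION

The channels of a released block may be linearly dependent. If its displacement and momentum buffers all lie in the span of $k$ vectors, linear updates keep them there. We ask *how much of the Gram matrix this promise makes unnecessary*.

Anonymous (2027, Theorem 2 and Appendix C.3) show that the Gram matrix is the exact state for the complete channel-query class. They use invariance of domain to prove that a continuous summary needs $p(p+1)/2$ coordinates, and note that rank-restricted domains need not obey this bound. On such domains their argument gives only the dimension of the set of Gram matrices.

Dimension is the wrong answer. At half rank, the set loses about a quarter of its dimension, yet only one coordinate can be dropped. The obstruction is global. It comes from the symmetry that exchanges the positive and negative parts of a symmetric matrix.

**Locate the threshold.** We find the minimal size for all $k<p\le2k+2$. At $p=2k+2$ it depends on the power of two dividing $k+1$ (Theorems 1 and 2).

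**Bound every lower rank.** For $p>2k$, a known construction uses $k(2p-2k+1)$ energies. We prove it optimal among all continuous summaries under a divisibility condition (Theorem 3). Our main result removes that condition at an additive cost of $O((p-2k)\log p)$ (Theorem 4).

**Rule out approximate savings.** Each lower bound produces two states with the same summary. One probe returns zero on one of them and the largest possible energy on the other.

## 2 THE CHANNEL STATE AND THE OBSTRUCTION TO COMPRESSION

**Minimal example.** Take three channels of rank at most one. Their Gram matrices form a three-dimensional set. From a traceless symmetric $3\times3$ matrix $X$, subtract its middle eigenvalue times the identity. The positive and negative parts of the result are Gram matrices of rank at most one, and $X\mapsto-X$ exchanges them. Traceless matrices of fixed norm form a sphere $S^4$. By the Borsuk–Ulam theorem, any four continuous statistics agree on one such pair. Five are needed.

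**States and summaries.** Throughout, $m\ge p>k\ge1$ and

$$\mathcal Z=\{Z\in\mathbb R^{m\times p}:\operatorname{rank}Z\le k,\ \|Z\|_{\rm op}\le1\}.$$

The radius is only a normalization. The optimizer may read $\|Zu\|^2$ for any $u\in\mathbb R^p$ and may update $Z^+=ZA$. Permission to release the block is assumed.

A *summary* is a continuous map $S:\mathcal Z\to\mathbb R^r$. It is *exact* if $S(Z)$ determines $G=Z^\top Z$. It is *informative* if some function $\varphi$, not necessarily continuous, satisfies

$$\big|\varphi(S(Z),u)-\|Zu\|^2\big|<\tfrac12\qquad\text{for all }Z\in\mathcal Z,\ \|u\|=1.$$

Exact summaries are informative. The constant answer $1/2$ has error at most $1/2$ and needs no storage.

Let $r(k,p)$ be the least size of an exact summary. Write

$$D=\frac{p(p+1)}2,\qquad q=p-2k,\qquad N=D-\frac{q(q+1)}2=k(2p-2k+1),\tag{1}$$

where $N$ is used only for $q\ge1$.

**Balanced differences.** Let $\mathrm{Sym}_p$ denote the real symmetric $p\times p$ matrices, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Define the closed cone

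$$\Sigma=\{X\in\mathrm{Sym}_p:\lambda_{k+1}(X)\le0\le\lambda_{p-k}(X)\}.$$

Its members have at most $k$ eigenvalues of each sign. Let $b(k,p)$ be the least $r$ for which some continuous odd map $f:\mathrm{Sym}_p\to\mathbb R^r$ has no zero on $\Sigma\setminus\{0\}$.

**Lemma 1 (Summaries give odd maps).** *Every informative summary has at least $b(k,p)$ coordinates. If the kernel of a linear map $\Lambda$ meets $\Sigma$ only at zero, then $\Lambda(Z^\top Z)$ is exact.*

*Proof.* For $X\in\Sigma$ with $\|X\|_{\rm op}=1$, write $X=X_+-X_-$ for its spectral positive and negative parts. Pad $X_\pm^{1/2}$ with $m-p$ zero rows to obtain $Z_\pm\in\mathcal Z$. The map $f(X)=S(Z_+)-S(Z_-)$ is continuous and odd.

Take a unit eigenvector $u$ of $X$ with eigenvalue $\pm1$. The two energies $\|Z_\pm u\|^2$ are $0$ and $1$, so an informative summary has $f(X)\ne0$. Extend $f$ homogeneously to $\Sigma$, extend it to $\mathrm{Sym}_p$ by Tietze's theorem, and take the odd part.

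For the second claim, $G-G'$ is negative semidefinite on $\ker G$ and positive semidefinite on $\ker G'$. Both kernels have codimension at most $k$, so $G-G'\in\Sigma$. □

All our lower bounds concern $b(k,p)$, so they apply to informative summaries.

The linear summaries of Lemma 1 are also closed under updates. Compactness gives $\|\Lambda X\|\ge c\|X\|$ on $\Sigma$ for some $c>0$. Hence $G$ is a Lipschitz function of $\Lambda(G)$, and so is the next summary $\Lambda(A^\top GA)$.

For $q\ge1$, one extra coordinate converts the sign condition into a rank condition. Put

$$\tau(X)=\lambda_{k+1}(X)+\lambda_{p-k}(X).$$

This function is continuous and odd.

**Lemma 2 (Balancing).** *If $q\ge1$, $\operatorname{rank}X\le2k+1$ and $\tau(X)=0$, then $X\in\Sigma$.*

*Proof.* Since $k+1\le p-k$, we have $\lambda_{k+1}=-\lambda_{p-k}\ge0$. Strict positivity would give $k+1$ eigenvalues of each sign. □

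## 3 KEEP WHAT THE PROBES CAN DISTINGUISH

**Theorem 1 (Half rank saves one coordinate).** *If $k<p\le2k+1$, then $r(k,p)=b(k,p)=D-1$.*

*Proof.* No nonzero multiple of $I$ belongs to $\Sigma$, so the traceless part of $G$ is exact.

For the lower bound, let $\operatorname{med}X$ be the median eigenvalue, averaging the middle two when $p$ is even. The odd map $X\mapsto X-(\operatorname{med}X)I$ sends the traceless sphere $S^{D-2}$ into $\Sigma\setminus\{0\}$, because $\lfloor p/2\rfloor\le k$. By Borsuk–Ulam, every continuous odd map $S^{D-2}\to\mathbb R^{D-2}$ has a zero. □

### 3.1 One more channel exposes the Radon–Hurwitz numbers

For $a=2^{4s+t}\cdot(\text{odd})$ with $0\le t\le3$, put $\rho(a)=8s+2^t$. We use two classical facts.

**(H)** There is a linear map $C:\mathbb R^{\rho(a)}\to\mathbb R^{a\times a}$ with $C(z)^\top C(z)=\|z\|^2I$ (Hurwitz and Radon; see Adams et al., 1965).

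**(A)** A continuous odd map $S^{n-1}\to\mathrm{GL}_a(\mathbb R)$ exists only if $n\le\rho(a)$.

For (A), such a map trivializes $a$ copies of the tautological line bundle on $\mathbb{RP}^{n-1}$. The reduced $KO$-class of that line bundle has order $2^\phi$, where $\phi$ counts the integers $0<j<n$ congruent to $0,1,2,4$ modulo $8$ (Adams, 1962). The condition $2^\phi\mid a$ is equivalent to $n\le\rho(a)$.

**Theorem 2 (Exact size just below half rank).** *If $p=2k+2$, then*

$$\boxed{r(k,p)=b(k,p)=D-\rho(k+1)-2.}\tag{2}$$

*Proof.* Apply (H) with $a=k+1$. The matrices

$$\begin{pmatrix}(t+s)I&C(z)\\C(z)^\top&(t-s)I\end{pmatrix}$$

form a space of dimension $\rho(k+1)+2$. Their eigenvalues are $t\pm\sqrt{s^2+\|z\|^2}$, each repeated $k+1$ times. No nonzero member lies in $\Sigma$, so the quotient by this space is an exact summary.

For the lower bound, let $f:\mathrm{Sym}_p\to\mathbb R^r$ be continuous, odd and nonzero on $\Sigma\setminus\{0\}$. Choose $j$ with $8j\ge r+1$. Since $\rho(2^{4j-1})=8j$, fact (H) gives a matrix

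$$C=C\big(f(X),\tau(X),w\big),\qquad w\in\mathbb R^{8j-r-1},$$

of size $2^{4j-1}$. For $y\in\mathbb R^7$, let $J(y)$ be left multiplication by the imaginary octonion $y$. It is a skew $8\times8$ matrix with $J(y)^2=-\|y\|^2I$. Set

$$P=X\otimes I_8+I_p\otimes J(y),\qquad M=\begin{pmatrix}P\otimes I&-I\otimes C^\top\\ I\otimes C&P^\top\otimes I\end{pmatrix}.$$

Then $M$ is odd in $(X,y,w)$ and has size $16^{j+1}(k+1)$. The cross terms cancel in $M^\top M$, leaving two diagonal blocks equal to

$$X^2\otimes I+\big(\|y\|^2+\|f(X)\|^2+\tau(X)^2+\|w\|^2\big)I.$$

If $M$ is singular, then $y,w,f(X),\tau(X)$ all vanish and $\operatorname{rank}X\le p-1=2k+1$. Lemma 2 puts $X$ in $\Sigma$, so $X=0$. Thus $M$ is invertible on the unit sphere of its variables. Fact (A) gives

$$D+7+(8j-r-1)\le8(j+1)+\rho(k+1),$$

which rearranges to $r\ge D-\rho(k+1)-2$. □

## 4 FROM A DETERMINANTAL DEGREE TO A BOUND AT EVERY RANK

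Assume $q\ge1$. Complex symmetric matrices of size $j+n$ and rank at most $j$ form an irreducible cone of codimension $n(n+1)/2$. Its degree is (Harris and Tu, 1984)

$$\delta(j,n)=\prod_{i=0}^{n-1}\frac{\binom{j+n+i}{n-i}}{\binom{2i+1}{i}}=\prod_{1\le s\le t\le n}\frac{j+s+t-1}{s+t-1}.\tag{3}$$

**The known upper bound.** The following argument is standard in low-rank recovery (Kech and Wolf, 2017; Xu, 2018). The complex cone of rank at most $2k$ contains $\Sigma$ and has dimension $N$. On each positive-dimensional irreducible subcone, the form $X\mapsto u^\top Xu$ is not identically zero for generic real $u$. Choosing $N$ such forms in succession leaves only the origin. By Lemma 1, $N$ fixed energies $\|Zu_i\|^2$ are exact:

$$b(k,p)\le r(k,p)\le N.\tag{4}$$

### 4.1 An odd degree forces a balanced collision

An odd degree forces a real zero of low rank. We need such a zero to have equally many positive and negative eigenvalues.

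**Theorem 3 (Exact size under divisibility).** *If $q\ge1$ and $\delta(2k,q)$ is odd, then $r(k,p)=b(k,p)=N$. This holds whenever $k$ or $p-k$ is divisible by a power of two that is at least $q$.*

*Proof.* Let $Y_j$ be the manifold of real symmetric matrices with rank $j$ and unit Frobenius norm. The union $Y=\bigcup_{j\le2k}Y_j$ is compact. We have $\dim Y_{2k}=N-1$, while $\dim Y_j\le N-q-2\le N-3$ for $j<2k$.

Call a smooth map from the unit sphere to $\mathbb R^{N-1}$ *regular* if zero is a regular value on every $Y_j$ with $j\le2k$. It then has finitely many zeros in $Y$, all in $Y_{2k}$. Join two regular maps by

$$H(X,t)=(1-t)g_0(X)+tg_1(X)+t(1-t)\Lambda X.$$

By parametric transversality, a generic linear $\Lambda$ makes zero a regular value on every $Y_j\times[0,1]$. The lower strata are too small to contain zeros. Hence the zero set in $Y\times[0,1]$ is a compact one-manifold in $Y_{2k}\times[0,1]$, bounded by the zeros of $g_0$ and $g_1$. The numbers of positive and negative eigenvalues are constant along each component.

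Suppose an odd map $f$ into $\mathbb R^{N-1}$ has no zero on $\Sigma\setminus\{0\}$. On the sphere, approximate it by a smooth odd map and add a small generic linear map. We may thus assume it is regular.

First join $f$ to a nonzero constant. This shows that $f$ has an even number of zeros in $Y_{2k}$ with more positive than negative eigenvalues. None of its zeros there is balanced, so this number is its number of antipodal pairs of zeros.

Next join $f$ to a generic real linear map. This homotopy is odd, so we may divide its zero set by the antipodal action. The linear map therefore also has an even number of pairs. But its kernel meets the complex projective rank variety in $\delta(2k,q)$ distinct points, and the nonreal points occur in conjugate pairs. It has an odd number of real points, a contradiction.

For the last claim, let $2^e\ge q$. Each $a=s+t-1$ in (3) satisfies $0<a<2q\le2^{e+1}$. Write $v_2$ for the 2-adic valuation. If $2^e\mid k$, then $v_2(2k+a)=v_2(a)$. If $2^e\mid k+q=p-k$, then $v_2(2k+a)=v_2(2q-a)$, and $(s,t)\mapsto(q+1-t,q+1-s)$ exchanges $a$ with $2q-a$. In both cases the valuations cancel. □

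### 4.2 An even degree costs only twice its valuation

Theorem 2 shows that $N$ is not always optimal. To limit the further saving, we replace parity by integrality. The relevant integral over a real Grassmannian turns out to compute the degree of a complex rank variety of *half the size*.

**Theorem 4 (Size at every rank below half).** *Let $q\ge1$, and let $\epsilon\in\{0,1\}$ be the parity of $k$. If $p$ is even, then*

$$\boxed{b(k,p)\ge N-4-2v_2\big(\delta(k,q/2)\big).}\tag{5}$$

*For either parity of $p$, with $L=\log_2(4p)$,*

$$N-4-\min\{(q+1)L,\ kL+\epsilon q\}\ \le\ b(k,p)\ \le\ r(k,p)\ \le\ N.\tag{6}$$

*Proof.* Let $q=2n$, and let $B$ be the Grassmannian of oriented $2k$-planes $W\subset\mathbb R^p$. Consider the even-rank bundle

$$E=\mathrm{Sym}^2W\oplus\mathbb R^\epsilon,$$

where $\mathrm{Sym}^2W$ consists of the symmetric matrices with range in $W$.

Take an odd map $f$ attaining $b=b(k,p)$. By Lemma 2, the map

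$$(W,X,t)\longmapsto\big(f(X),\tau(X),t\big)$$

is odd on each fibre and vanishes only on the zero section. Regard it as a map into $\mathbb C^a$, with $2a\le b+2+\epsilon$.

Proposition B.1 shows that $B$ and $E$ are spin. Writing $\Delta(E)$ for the full complex spinor bundle, it also gives

$$\int_B\frac{\widehat A(B)}{\operatorname{ch}\Delta(E)}=\pm\,2^{\,1-(N+\epsilon)/2}\,\delta(k,n).\tag{7}$$

By Proposition A.1, $2^a$ times this number is an integer. Therefore

$$b+2+\epsilon\ge2a\ge N+\epsilon-2-2v_2(\delta(k,n)),$$

which is (5). Appendix C bounds the valuation and treats odd $p$, giving (6). □

## 5 CONSEQUENCES: NECESSARY COORDINATES AND MULTIPLE EIGENVALUES

### 5.1 How far is dimension from the true size?

Gram matrices of rank at most $k$ form a set of dimension $d=kp-k(k-1)/2$. Table 1 compares this with the exact answer.

Table 1: Minimal continuous summaries. Invariance of domain gives only the lower bound $d$.

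| Channels $p$ | Rank $k$ | Dimension $d$ | Generic probes $N$ | Gram $D$ | Minimum | Theorem |
|---|---|---|---|---|---|---|
| 16 | 8 | 100 | – | 136 | **135** | 1 |
| 16 | 7 | 91 | 133 | 136 | **126** | 2 |
| 8 | 3 | 21 | 33 | 36 | **30** | 2 |
| 12 | 4 | 42 | 68 | 78 | **68** | 3 |
| 18 | 2 | 35 | 66 | 171 | **66** | 3 |

For $q\ge1$ we have $N=2d-k^2>kp$. The relative gap in (6) is thus at most $(L+4)/p+\epsilon/k$. As $p\to\infty$ with $p>2k$,

$$r(k,p)=(1-o(1))(2d-k^2)\qquad\text{if $k$ is even or }k\to\infty.$$

### 5.2 Is the logarithm necessary?

It is necessary for every fixed $q\ge2$. Take $k+1=2^j$. Apply Theorem 2 to the first $2k+2$ channels and store all remaining Gram entries. This saves $\rho(2^j)+2\ge2j+2$ coordinates, so

$$N-r(k,p)\ge2\log_2p-O_q(1).$$

### 5.3 When must the middle eigenvalues vanish?

**Corollary 1 (Multiple middle eigenvalues).** *Let $1\le q\le p-2$ with $q\equiv p\pmod2$. Every subspace of $\mathrm{Sym}_p$ of dimension greater than*

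$$\frac{q(q+1)}2+(q+1)\log_2(4p)+4$$

*contains a nonzero matrix whose $q$ middle eigenvalues are zero.*

*Proof.* By (6), the quotient map has fewer than $b(k,p)$ coordinates, where $k=(p-q)/2$. Its kernel therefore contains a nonzero $X\in\Sigma$. Such a matrix has $\lambda_{k+1}=\dots=\lambda_{p-k}=0$. □

The term $q(q+1)/2$ cannot be reduced, by the construction behind (4).

## 6 RELATED WORK AND IMPLICATIONS

**Linear measurements.** Generic measurements give the upper bound (4). Dym and Gortler (2022) use the same energy probes to separate orthogonal orbits. For linear measurements of Hermitian matrices, the kernel criterion and the half-rank threshold appear in quantum tomography (Heinosaari et al., 2013; Carmeli et al., 2014). Theorem 1 is an elementary real, nonlinear counterpart. The use of Borsuk–Ulam against continuous encoders follows DeVore et al. (1989).

**Spaces of matrices.** Radon–Hurwitz numbers govern spaces of invertible symmetric matrices (Adams et al., 1965) and eigenvalue crossings (Friedland et al., 1984). Theorem 2 adapts those constructions to arbitrary continuous encoders.

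Falikman et al. (2002) found the parity condition used in Theorem 3 and deduced that linear spaces contain matrices of low rank. Similar degree arguments occur in phase retrieval (Conca et al., 2015; Wang and Xu, 2019). Theorem 3 adds the balanced signs that Gram differences require, and it allows nonlinear maps. Theorem 4 and Corollary 1 need no odd degree.

**Nonembedding theorems.** The integrality method is due to Atiyah and Hirzebruch (1959b) and Mayer (1965). Walgenbach (2001) applies it to homogeneous spaces. Heinosaari et al. (2013) and Kech et al. (2015) use such obstructions for tomography.

Our domain contains the Grassmannian of rank-$k$ projections, but Whitney's theorem embeds that manifold in dimension $2k(p-k)=N-k$. Its nonembedding results alone cannot give a larger bound. Theorem 3 passes this limit, and Theorem 4 passes it whenever $(q+1)L+4<k$. The additional ingredients are the balancing coordinate and the evaluation (7).

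**What remains open.** For fixed odd $k$ and general $p$, (6) leaves the leading term between $(2k-1)p$ and $2kp$. The case $k=1$ is closely tied to the classical embedding problem for real projective space. Stronger obstructions are known there (Davis, 1984), and we claim no improvement for that case.

Continuity is essential: a pivoted Cholesky factor uses only $d$ real numbers and a pivot list. Smaller query classes may also allow smaller summaries. We do not claim efficient decoding for (4).

**Conclusion.** For continuous summaries of the complete query class, a rank promise saves one coordinate until the rank falls below about half the number of channels. Beyond that point it saves $q(q+1)/2+O(q\log p)$. Allowing nonlinear encoders, or any nontrivial worst-case error, does not change this estimate.

## REPRODUCIBILITY STATEMENT

There are no experiments. Table 1 follows by substitution in Theorems 1–3. The appendices complete the proof of Theorem 4 and state the classical results it uses.

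## A Integrality for odd maps

Let $B$ be a closed spin manifold of even dimension. Let $E\to B$ be a spin bundle of even rank, with $\Delta(E)=\Delta^+\oplus\Delta^-$. The group $\Gamma=\{\pm1\}$ acts on $E$ by scalars and trivially on $B$. Write $\sigma$ for its sign representation. We use two results.

**Integrality** (Atiyah and Hirzebruch, 1959a). For every $\xi\in K(B)$, the number $\int_B\widehat A(B)\operatorname{ch}\xi$ is an integer.

**Equivariant Thom isomorphism** (Atiyah, 1968). For an even-rank bundle with an equivariant $\mathrm{Spin}^c$ structure, the class of Clifford multiplication freely generates the compactly supported group $K_\Gamma(E)$ over $K_\Gamma(B)$.

In our setting, $-1$ lifts to the complex volume element of $\mathrm{Spin}^c$. That element is central, squares to one, and acts as $\pm1$ on $\Delta^\pm$. The Thom class therefore restricts on the zero section to

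$$\Delta^+-\sigma\Delta^-\in K_\Gamma(B)=K(B)[\sigma]/(\sigma^2-1).$$

**Proposition A.1 (Odd maps bound a denominator).** *If a continuous map $F:E\to\mathbb C^a$ is odd on fibres and vanishes only on the zero section, then*

$$2^a\int_B\frac{\widehat A(B)}{\operatorname{ch}\Delta(E)}\in\mathbb Z.$$

*Proof.* The Koszul complex of $F$ is $\Gamma$-equivariant and exact away from the compact zero section. It defines a class in $K_\Gamma(E)$ whose restriction to $B$ is $(1-\sigma)^a$. By the Thom isomorphism,

$$(1-\sigma)^a=(\xi_0+\sigma\xi_1)(\Delta^+-\sigma\Delta^-)$$

for some $\xi_0,\xi_1\in K(B)$. Setting $\sigma=-1$ gives $2^a=(\xi_0-\xi_1)\Delta(E)$. The class $\operatorname{ch}\Delta(E)$ has nonzero constant term, so it is invertible in rational cohomology. Apply integrality to $\xi_0-\xi_1$. □

## B The Grassmannian integral

We use torus localization (Atiyah and Bott, 1984). On a closed oriented manifold with isolated fixed points, the integral of an equivariant class is the sum of its restrictions divided by the tangent Euler classes. This sum is a power series in the torus parameters. Its constant term is the ordinary integral.

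**Proposition B.1 (Halving the matrix size).** *Let $p=2k+2n$ with $k,n\ge1$, and take $B,E$ from Theorem 4. Both are spin, and (7) holds.*

*Proof.* **Spin structures.** Let $\pm x_i$ and $\pm y_j$ be the formal roots of $W$ and $W^\perp$. Choose one weight from each opposite pair. The tangent bundle $TB=W\otimes W^\perp$ has weights $x_i\pm y_j$. The bundle $E$ has weights $2x_i$, weights $x_i\pm x_j$ for $i<j$, and $(k+\epsilon)/2$ pairs of zero weights.

In both cases the chosen weights sum to twice an integral weight. Both representations of $SO(2k)\times SO(2n)$ therefore lift to spin groups. Also $\dim B=4kn$ is even.

**The spinor character.** A weight pair $\pm w$ contributes the factor $2\cosh(w/2)$. Put $c_i=2\cosh x_i$. The weight $2x_i$ contributes $c_i$, and the weights $x_i\pm x_j$ together contribute $c_i+c_j$. Thus

$$\operatorname{ch}\Delta(E)=2^{(\epsilon-k)/2}\,\Pi,\qquad\Pi=\prod_{1\le i\le j\le k}(c_i+c_j).\tag{8}$$

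**Real localization.** Let a torus rotate the $k+n$ coordinate planes of $\mathbb R^p$, with parameters $t_i$. Each $k$-subset $I$ of these planes gives two fixed points of $B$, one for each orientation.

The tangent Euler class is $\pm\prod_{i,j}(x_i^2-y_j^2)$, with one global sign. The two fixed points therefore contribute equally. Dividing $\widehat A$ by the Euler class leaves the factors $1/(2\sinh(w/2))$, and

$$2\sinh\tfrac{x+y}2\cdot2\sinh\tfrac{x-y}2=2\cosh x-2\cosh y.$$

With $z_i=2\cosh t_i-2$, the equivariant integral of $\widehat A(B)/\Pi$ is $\pm2\Phi(z)$, where

$$\Phi(z)=\sum_{|I|=k}\ \prod_{i\in I,\,j\notin I}\frac1{z_j-z_i}\ \prod_{\substack{i,j\in I\\ i\le j}}\frac1{4+z_i+z_j}.\tag{9}$$

**Complex localization.** Now treat the $z_i$ as independent parameters. Let $U$ be the tautological bundle on $\mathrm{Gr}_k(\mathbb C^{k+n})$, with Chern roots $\zeta_i$. Formula (9) is also the localization sum for $\prod_{i\le j}(4+\zeta_i+\zeta_j)^{-1}$ on this Grassmannian. Its complex dimension is $kn$, so $\Phi$ is a power series with

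$$\Phi(0)=4^{-h}\int_{\mathrm{Gr}_k(\mathbb C^{k+n})}\frac1{c(\mathrm{Sym}^2U)},\qquad h=kn+\frac{k(k+1)}2.$$

The last integral is the top self-intersection of the hyperplane class on the bundle of lines in $\mathrm{Sym}^2U$. That bundle maps birationally onto the projective variety of symmetric matrices of rank at most $k$, since a rank-$k$ matrix determines its range. The integral is therefore $\delta(k,n)$.

Substituting $z_i=2\cosh t_i-2$ preserves the constant term. By (8), the integral in (7) equals $\pm2^{1+(k-\epsilon)/2-2h}\delta(k,n)$. Finally, $4h-k=4kn+2k^2+k=N$. □

## C Valuations and an odd number of channels

**Even $p$.** Put $n=q/2$. Kummer's theorem identifies $v_2\binom st$ with a number of binary carries, so $v_2\binom st\le\log_2s$. The first product in (3) has $n$ numerator binomials, each with upper entry below $p$. Hence $v_2(\delta(k,n))\le n\log_2p$.

Cancelling factorials in that product also gives

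$$\frac{\delta(j+2,n)}{\delta(j,n)}=\binom{j+2n+1}{n}\Big/\binom{j+n}{n}.$$

The initial values are $\delta(0,n)=1$ and the Veronese degree $\delta(1,n)=2^n$. Applying the recurrence $\lfloor k/2\rfloor$ times yields $v_2(\delta(k,n))\le\epsilon n+(k/2)\log_2p$. With (5),

$$b(k,p)\ge N-4-\min\{q\log_2p,\ k\log_2p+\epsilon q\}.\tag{10}$$

This implies (6) for even $p$.

**Odd $p$.** Theorem 1 covers $q=1$, so assume $q\ge3$. We have

$$b(k,p-1)\le b(k,p),\qquad b(k,p+1)\le b(k,p)+p+1.\tag{11}$$

For the first inequality, restrict an odd map to matrices whose last row and column vanish. For the second, apply an odd map to the leading $p\times p$ block and append the last row.

Changing $p$ by one changes $N$ by $2k$. Apply (10) at $p-1$ and at $p+1$, and use (11):

$$b(k,p)\ge N-2k-4-k\log_2p-\epsilon q,$$

$$b(k,p)\ge N-(q+1)-4-(q+1)\log_2(p+1).$$

Since $L=2+\log_2p\ge1+\log_2(p+1)$, these two inequalities prove (6). □
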